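\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Act}{\mathcal{S}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\FW}{\mathsf{FW}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dn}[1]{|#1|_{\diamond}}

\title{Asymptotically Optimal Constants in the Affine Invariant\\ Linear Rates of Frank-Wolfe Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lacoste-Julien and Jaggi showed that $T$ Frank-Wolfe iterations reduce the error by a factor $\exp(-T/\kappa)$ when the optimum is interior. With away-steps, they obtained $\exp(-T/(8\kappa))$ on polytopes for any location of the optimum. In each case, $\kappa$ is the ratio of an affine invariant curvature constant to an affine invariant strong convexity constant. We determine how far these exponents can be improved as $\kappa\to\infty$. The first one is optimal, leading constant included: on a polytope of dimension polynomial in $\kappa$ and $T$, no deterministic first-order method guarantees more than $\exp(-(1+o(1))T/\kappa)$, even if it knows the domain completely. The second one can be improved by a factor of $8$ and no more, for horizons with $\ln T=o(\kappa)$. The improvement is attained by a new away-steps algorithm, which starts at a vertex and is given bounds on the two constants and on the initial error.
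\end{abstract}

For smooth and strongly convex problems in Euclidean space, the linear rate of gradient descent is far from optimal, since momentum replaces the condition number by its square root \cite{Nes04}. The Frank-Wolfe (FW) algorithm \cite{FW56} and its away-steps variant \cite{Wol70,GM86} also have linear rates. Lacoste-Julien and Jaggi \cite{LJ13} expressed these through condition numbers that involve no choice of norm.

It is natural to expect much slack in these rates as well. The classical algorithm has no memory, its analysis looks at one step at a time, and it sees the domain only through a linear oracle. We ask what can be guaranteed, in terms of the same constants, once all these restrictions are dropped and only gradient evaluations are counted.

\paragraph{Contributions.}
We prove that the rate $1-\mu_f^\FW/C_f$ of \cite[Theorem 3]{LJ13} is asymptotically optimal among all deterministic first-order methods in high dimension (Theorem~\ref{thm:lower}). As the condition number grows, no such method saves even one percent of the iterations in the worst case. The same lower bound holds for the constants $\mu_f^\A$ and $C_f^\A$ of the away-steps analysis \cite[Theorem 7]{LJ13}, where it leaves a gap of a factor $8$. Our second result closes this gap for horizons subexponential in the condition number (Theorem~\ref{thm:upper}). It is an algorithm with one gradient and one linear oracle call per iteration, which applies momentum to the away-steps only. Unlike the algorithms analyzed in \cite{LJ13}, it must be given the problem parameters.

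\paragraph{Related Work.}
The lower bounds of \cite{Jag13,Lan13} and the recent ones for strongly convex sets \cite{HDZ26,GL26} concern methods that access the domain through a linear oracle. They do not apply to a method that knows the domain. The closest earlier result is due to Guzm\'an and Nemirovski \cite{GN15}: on the cube, the \emph{sublinear} FW rate is optimal among black-box methods up to a logarithmic factor. Affine invariant acceleration in the sublinear regime is studied in \cite{dAGJ18}. Accelerated linear rates in general norms are possible when strong convexity comes from a known regularizer \cite{DG21}, while acceleration is impossible under relative smoothness \cite{DTAB22,AO26}. These works do not give the optimal rate in terms of the constants of \cite{LJ13}.

On the algorithmic side, \cite{LJ15} analyzes pairwise and fully corrective variants. The pairwise rate has no factor $\frac14$, but it excludes drop and swap steps, and it measures curvature along the larger set of directions $s-v$. Full corrections need an inner solver, whose gradient evaluations are not counted. Momentum on the active set is used in \cite{DCP20} to obtain local acceleration in terms of Euclidean constants.

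Our lower bound uses the resisting oracle of \cite{NY83}, the chain quadratic of \cite{Nes04}, and smoothing by an $\ell_p$-norm with logarithmic $p$ as in \cite{GN15}. Our algorithm combines the idea of moving a bounded amount of mass off the active set \cite{GH16} with the entropic accelerated schemes of \cite{Nes05,Tse08}.

\section{Affine Invariant Constants, and First-Order Methods}

Let $f:\R^n\to\R$ be convex and differentiable, and let $\D$ be a polytope with vertex set $\V$. We write $x^*$ for a minimizer of $f$ over $\D$, and
\[
h(x):=f(x)-f(x^*),\qquad B_f(y,x):=f(y)-f(x)-\ip{\nabla f(x)}{y-x}.
\]
The following four constants are those of \cite{LJ13}.

\paragraph{Smoothness.}
The curvature constant is
\[
C_f:=\sup\big\{\tfrac{2}{\gamma^2}B_f(x+\gamma(s-x),x)\ :\ x,s\in\D,\ 0<\gamma\le1\big\}.
\]
Allowing $0<|\gamma|\le1$ gives the constant $C_f^\A\ge C_f$.

\paragraph{Strong Convexity.}
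If $x^*$ is interior, let $\bar s(x)$ be the point at which the ray from $x$ through $x^*$ leaves $\D$. The interior strong convexity constant is
\[
\mu_f^\FW:=\inf\big\{\tfrac{2}{\gamma^2}B_f(x+\gamma(\bar s(x)-x),x)\ :\ x\in\D\setminus\{x^*\},\ 0<\gamma\le1\big\}.
\]
Call $\Act\subseteq\V$ an \emph{active set} for $x$ if $x$ is a convex combination of $\Act$ with positive weights. The worst-case pairwise gap and the geometric strong convexity constant are
\[
g^\A(x):=\min_{\Act\text{ active for }x}\ \max_{v\in\Act,\ s\in\V}\ip{\nabla f(x)}{v-s},
\qquad
\mu_f^\A:=\inf_{\substack{x,y\in\D\\ \ip{\nabla f(x)}{y-x}<0}}\frac{2\,g^\A(x)^2\,B_f(y,x)}{\ip{\nabla f(x)}{y-x}^2}.
\]

Let $h_k:=h(x^{(k)})$. Theorems 3 and 7 of \cite{LJ13} give, for $\kappa\ge2$,
\begin{align}
h_k&\le(1-1/\kappa)^k\,h_0 &&\text{for FW, if } C_f/\mu_f^\FW\le\kappa,\label{eq:LJFW}\\
h_k&\le\exp(-k/(8\kappa))\,h_0 &&\text{for FW with away-steps from a vertex, if } C_f^\A/\mu_f^\A\le\kappa.\label{eq:LJA}
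\end{align}

\paragraph{First-Order Methods.}
A \emph{deterministic first-order method} is given $\D$ and a starting point $x^{(0)}\in\D$. It chooses each $x^{(k)}\in\R^n$ as an arbitrary function of the values $f(x^{(i)})$ and gradients $\nabla f(x^{(i)})$ for $i<k$. Projections and all other computations on $\D$ are free, and the method need not be affine invariant.

\section{Optimality of Frank-Wolfe}

\begin{theorem}\label{thm:lower}
There are absolute constants $c$ and $\kappa_0$ such that the following holds for all $\kappa\ge\kappa_0$ and $T\ge1$. There is a polytope $\D=-\D$ of dimension $n=O(\kappa^2T^2\ln(\kappa T))$ such that, for every deterministic first-order method started at $0$, some strongly convex $f$ with $x^*$ in the interior of $\D$ satisfies
\[
\mu_f^\FW\ge1,\qquad \mu_f^\A\ge1,\qquad C_f\le C_f^\A\le\kappa,
\]
and
\begin{equation}\label{eq:lower}
h_k\ \ge\ \Big(1-\frac{1+c\,(\ln^2\kappa/\kappa)^{1/3}}{\kappa}\Big)^{k}h_0\qquad\text{for all }k\le T.
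\end{equation}
The numbers $f(x^*)=0$ and $h_0>0$ do not depend on the method, and may be revealed to it.
\end{theorem}

The error term in \eqref{eq:lower} does not depend on $T$, so the exponent in \eqref{eq:LJFW} is asymptotically optimal at every accuracy. The dimension is allowed to grow, as is usual for dimension-free rates.

\paragraph{Interpretation.}
We outline where the constant comes from. The proof is in Appendix~\ref{app:lower}. The objective contains a chain of springs of stiffness $L$, laid along a hidden path in a tree of nearly orthogonal vectors. Each gradient reveals one more node of the path, which is worth a fraction $1/L$ of the error.

The domain must not reveal the path, so it contains the sublevel sets of the objectives for \emph{all} paths. A sublevel set for a wrong path consists essentially of slowly varying profiles of height at most $1$. Seen from the true path, such a profile drops to zero where the two paths separate. Paths in a tree separate only once, so only one spring is stretched appreciably. The curvature is therefore $L(1+o(1))$, which gives $\kappa\approx L$. Most of the work goes into obtaining quadratic growth in all the remaining directions at a cost of $o(L)$ in curvature.

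\section{The Optimal Rate with Away-Steps}

The guarantee \eqref{eq:LJA} assumes that the algorithm starts at a vertex. The lower bound carries over to this setting.

\begin{corollary}\label{cor:vertex}
For $\kappa\ge\kappa_0$ and $T\ge1$, there are a polytope and a starting vertex such that every deterministic first-order method satisfies \eqref{eq:lower} on some convex $f$ with $\mu_f^\A\ge1$ and $C_f^\A\le\kappa$, even if $h_0$ is revealed to it.
\end{corollary}

\paragraph{Accelerating the Away-Steps.}
The bound \eqref{eq:LJA} loses a factor $4$ by using only the better of the FW and away directions, and a factor $2$ to drop steps. But the two directions are not equally hard to find. The FW vertex lies in the arbitrarily large set $\V$, whereas the mass to be removed sits on at most $T+1$ known vertices. An accelerated entropic method can choose this mass at a cost proportional to $\ln(T+1)$, which is paid only once per long epoch.

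For a weight vector $a$ on $\V$, write $Va:=\sum_v a_v v$ and $\Ent(a):=-\sum_v a_v\ln a_v$.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1: Frank-Wolfe with Accelerated Away-Steps}\smallskip

\emph{Input:} a vertex $x^{(0)}$, positive numbers $\mu,C,H_0$, and a budget of $T$ gradients.\\
Let $\kappa:=C/\mu$, \ $\delta:=(\ln(T+1)/\kappa)^{1/4}$, \ $\tau:=1/(\delta\kappa)$, \ $r:=\lfloor\delta^2\kappa\rfloor$.\\
Let $\bar x:=x^{(0)}$ and $H:=H_0$. Maintain the weights $\alpha$ with $\bar x=V\alpha$, and their support $\Act$.\smallskip

Repeat the applicable case as long as the remaining budget suffices for it, then return $\bar x$.\smallskip

\textbf{If $H>2\mu$} \emph{(a plain FW step)}: let $s\in\argmin_{v\in\V}\ip{\nabla f(\bar x)}{v}$, and update
\[
\bar x:=\bar x+\tfrac2\kappa(s-\bar x),\qquad H:=(1-\tfrac1\kappa)H.
\]
\textbf{If $H\le2\mu$} \emph{(an epoch)}: let $\ell:=\delta\sqrt{2H/\mu}$ and $M:=2C\tau\ell/\delta$. Let $\mathcal A$ be the set of probability vectors $a$ with $\ell a\le\alpha$. Let $y_0:=\bar x$ and $a_0:=\argmax_{\mathcal A}\Ent$. For $i=1,\dots,r$, let
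\begin{align*}
x_i&:=(1-\tau)y_{i-1}+\tau\big(\bar x+\ell(\bar x-Va_{i-1})\big),\qquad g_i:=\nabla f(x_i),\\
s_i&\in\argmin_{v\in\V}\ip{g_i}{v},\qquad
a_i:=\argmax_{a\in\mathcal A}\ \sum_{j\le i}(1-\tau)^{r-j}\ip{g_j}{Va}+M\Ent(a),\\
y_i&:=(1-\tau)y_{i-1}+\tau\big(\bar x+\ell(s_i-Va_i)\big).
\end{align*}
Update $\bar x:=y_r$ and $H:=\big(1-(1-44\delta)\,r/\kappa\big)H$.
\end{minipage}}
\end{center}

The vector $a_i$ is a softmax over $\Act$ with entries capped at $\alpha_v/\ell$. It can be computed by sorting, from the same inner products that are needed to find an ordinary away vertex.

\begin{theorem}\label{thm:upper}
Suppose that $\mu_f^\A\ge\mu$, $C_f^\A\le C$ and $h(x^{(0)})\le H_0$. Let $T\ge2$, $\kappa:=C/\mu$, and suppose that $\delta:=(\ln(T+1)/\kappa)^{1/4}\le\frac1{50}$. Then Algorithm~1 evaluates at most $T$ gradients, all at points of $\D$, makes at most $T$ linear oracle calls, and returns $\bar x\in\D$ with
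\[
h(\bar x)\ \le\ H_0\exp\Big(\delta^2-(1-44\delta)\frac T\kappa\Big).
\]
\end{theorem}

\paragraph{The Resulting Complexity.}
Consider deterministic methods that are given $\mu$, $C=\kappa\mu$ and $H_0\ge h_0$, and must return a feasible point of error at most $\varepsilon H_0$. Let $N^\FW(\kappa,\varepsilon)$ be the least number of queries that suffices on every polytope, for all $f$ with interior optimum, $\mu_f^\FW\ge\mu$ and $C_f\le C$. Define $N^\A(\kappa,\varepsilon)$ in the same way for a start at a vertex, and for all $f$ with $\mu_f^\A\ge\mu$ and $C_f^\A\le C$.

\begin{corollary}\label{cor:complexity}
As $\kappa\to\infty$, we have $N^\FW(\kappa,\varepsilon)=(1+o(1))\,\kappa\ln(1/\varepsilon)$ uniformly in $\varepsilon\in(0,\frac12]$. If in addition $\ln\ln(2/\varepsilon)=o(\kappa)$, then also $N^\A(\kappa,\varepsilon)=(1+o(1))\,\kappa\ln(1/\varepsilon)$.
\end{corollary}
\begin{proof}
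Theorem~\ref{thm:lower} and Corollary~\ref{cor:vertex} with $T=\lceil\kappa\ln(1/\varepsilon)\rceil$ give the lower bounds. The upper bounds follow from \eqref{eq:LJFW} and Theorem~\ref{thm:upper}. In the latter, $\delta\to0$ uniformly over $T\le2\kappa\ln(1/\varepsilon)$.
\end{proof}

The factor $8$ compares guarantees. We do not determine the exact worst-case constant of the original away-steps algorithm, and our lower bounds do not cover randomized methods.

\appendix

\section{The Lower Bound for First-Order Methods}\label{app:lower}

Let $N:=T+1$. We work in $\R^n=(\R^d)^N$ and write its points as $z=(z_1,\dots,z_N)$, with blocks $z_j\in\R^d$. The Euclidean norm is $|\cdot|$. For $u\in\R^N$, the vectors $u_+,u_-\ge0$ are its positive and negative parts. All constants in $O(\cdot)$ are absolute.

\subsection{Hiding a Chain in a Tree}

A \emph{thread} is a sequence $W=(w_1,\dots,w_N)$ of unit vectors in $\R^d$.

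\begin{lemma}\label{lem:threads}
For $0<\eta\le1$, there are $d=O(N\eta^{-2}\ln(2N/\eta))$ and a nonempty set $\W$ of threads with the following properties.
\begin{enumerate}
\item[(i)] For $W,W'\in\W$, there are $s\in\{0,\dots,N\}$ and a thread $W''$ such that $|w_j''-w_j'|\le\eta$ for all $j$, $w_j''=w_j$ for $j\le s$, and $w_j''\perp w_j$ for $j>s$.
\item[(ii)] Let $(w_1,\dots,w_k)$ with $0\le k<N$ be a prefix of a member of $\W$, and let $E\subseteq\R^d$ be a subspace of dimension at most $N$. Then there is $w_{k+1}\perp E$ such that $(w_1,\dots,w_{k+1})$ is also such a prefix.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\xi:=\eta/8$. In the complete $d$-ary tree of depth $N$, label the children of each inner node by an independent, uniformly random orthonormal basis of $\R^d$. The labels of two distinct nodes of equal depth are either orthogonal, or independent and uniform on the sphere. Their inner product therefore exceeds $\xi$ in absolute value with probability at most $2\exp(-d\xi^2/2)$. There are at most $d^{2N}$ such pairs. So for some $d\ge N/\xi^2$ of the stated size, there is a labeling in which this happens for no pair. Let $\W$ consist of all threads that are, entry by entry, within $2\xi$ of the labels along some path from the root to a leaf.

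If a unit vector has a component of length $t<1$ in a subspace, then its normalized projection onto the orthogonal complement is within $\sqrt2\,t$ of it. We use this twice.

For (ii), the squared lengths of the components in $E$ of the $d$ children's labels sum to at most $N$. One of these lengths is thus at most $\xi$, and we project that label.

For (i), let $s$ be the depth of the last common node of the two paths. For $j\le s$ we have $|w_j-w_j'|\le4\xi$. For $j>s$ we have $|\ip{w_j}{w'_j}|\le5\xi$, and we project $w_j'$ onto the complement of $w_j$. This moves it by at most $5\sqrt2\,\xi\le\eta$.
\end{proof}

\subsection{The Function along the Chain}

Let $m$ be an integer larger than a suitable absolute constant, and set
\[
p:=\ln m,\qquad \delta:=(p^2/m)^{1/3},\qquad \Lambda:=4m/\delta,\qquad \beta:=1/(\delta m),\qquad K:=p/\delta^2 .
\]
(This $\delta$ is unrelated to the one in Algorithm~1.) These choices ensure that
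\begin{equation}\label{eq:small}
1/\beta,\quad Kp,\quad \Lambda p/K,\quad \beta m,\quad \beta m^2/K,\quad \sqrt m\qquad\text{are all at most }4\delta m .
\end{equation}

\paragraph{Two Chain Quadratics.}
Let $\theta:=\frac{m-1}{m+1}$ and $L:=\frac1{1-\theta^2}=\frac m4+O(1)$. The $N\times N$ matrix $G:=(\theta^{|i-j|})_{ij}$ is the covariance matrix of a stationary autoregressive sequence, and
\[
Q(u):=u^\top G^{-1}u=u_1^2+L\sum_{j=2}^N(u_j-\theta u_{j-1})^2 .
\]
Define $\theta',L',G',Q'$ in the same way from $m':=(1-\delta)m$.

The Toeplitz matrix $G$ has the symbol $\big(m\sin^2\frac t2+\frac1m\cos^2\frac t2\big)^{-1}\ge\frac1m$, and the symbol of $G'$ is at most $(1-\delta)^{-1}$ times as large. Also $G_{jj}=1$. Let $u_{\le s}$ be $u$ with the entries after position $s$ set to zero, and put $u_0:=0$. We obtain
\begin{equation}\label{eq:Q}
u_j^2\le Q(u)\le m|u|^2,\qquad Q(u_{\le s})\le Q(u)+Lu_s^2,\qquad Q(u)\le2Q'(u).
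\end{equation}
The first two statements also hold with $Q'$ in place of $Q$, since $m'\le m$ and $L'\le L$.

\paragraph{Window Norms.}
Split $\{1,\dots,N\}$ into consecutive \emph{windows} $I$ of length $m$, the last one possibly shorter. For a sequence $z$ of $N$ scalars or of $N$ blocks, let
\[
[z]^2:=\sum_I\max_{j\in I}|z_j|^2,\qquad \dn z^2:=\sum_I\Big(\sum_{j\in I}|z_j|^p\Big)^{2/p}.
\]
Then $[z]\le\dn z\le3[z]$ and $\dn z\le|z|\le\sqrt m\,\dn z$.

Both $J(z)=\frac12\dn z^2$ and, for scalar sequences, $J(z)=\frac12\dn{z_-}^2$ are convex and continuously differentiable, with
\begin{equation}\label{eq:psmooth}
2B_J(z+e,z)\le(p-1)\dn e^2 .
\end{equation}
To see this, fix a window and let $S=\sum_{j\in I}\chi_j^p$, where $\chi_j$ is $|z_j|$ or $(z_j)_-$. Where $S>0$, the second derivative of $\frac12S^{2/p}$ in direction $e$ is at most $(p-1)S^{2/p-1}\sum_j\chi_j^{p-2}|e_j|^2$. By H\"older's inequality, this is at most $(p-1)(\sum_j|e_j|^p)^{2/p}$. Where $S=0$, the gradient vanishes.

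Let $q:=p/(p-1)$. The dual norm on $\R^N$ is given by $|g|_{\diamond*}^2=\sum_I\|g_I\|_q^2$. By \eqref{eq:psmooth} and conjugacy, $\frac12|\cdot|_{\diamond*}^2$ is $\frac1p$-strongly convex with respect to $|\cdot|_{\diamond*}$.

\paragraph{A Smoothed One-Sided Chain.}
The quadratic $Q$ is too strongly curved in oscillating directions for our purpose. We replace it by
\[
F_0(u):=\max_{g\ge0}\ \ip gu-\psi(g),\qquad \psi(g):=\tfrac12g^\top Gg+\tfrac1{2\Lambda}|g|_{\diamond*}^2 .
\]
This function is nonnegative, convex and positively homogeneous of degree two. It is differentiable, and its gradient is the unique maximizer $g$.

\begin{lemma}\label{lem:F0}
For all $u,e\in\R^N$:
\begin{enumerate}
\item[(a)] $\frac15[u_+]^2\le2F_0(u)\le8[u]^2$, and $2F_0(u)\ge(u_j)_+^2/(1+1/\Lambda)$ for every $j$.
\item[(b)] $2B_{F_0}(u+e,u)\le\pi(e)^2$, where $\pi$ is the norm given by $\pi(e)^2:=\min_{a+b=e}\,Q(a)+\Lambda p\dn b^2$.
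\item[(c)] If $u_s\ge0$ and $u_j=\theta'^{\,j-s}u_s$ for all $j>s$, then $\partial_jF_0(u)=0$ for all $j>s$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\theta^{m-1}\ge\exp(-2)\ge\theta^m$. The first inequality gives
\begin{equation}\label{eq:window}
(Gg)_j\ge\tfrac18\|g_I\|_1\qquad\text{for }g\ge0\text{ and }j\in I.
\end{equation}

(a) By \eqref{eq:window}, $\ip gu-\psi(g)\le\sum_I\big(\|g_I\|_1\|u_I\|_\infty-\frac1{16}\|g_I\|_1^2\big)\le4[u]^2$. For the first lower bound, pick in each window an index where $u_+$ is largest. Let $g$ equal $u_+/5$ at these indices and zero elsewhere. The corresponding principal submatrix of $G$ has row sums at most $1+2/(1-\theta^m)<4$. Hence $2\psi(g)\le5|g|^2$, which gives the bound. For the last bound, optimize over $g$ supported on $\{j\}$.

(b) Let $g=\nabla F_0(u)$ and $e=a+b$. For any $g+\Delta\ge0$, the optimality of $g$ and the strong convexity of $\psi$ give
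\[
\ip{g+\Delta}{u+e}-\psi(g+\Delta)\le F_0(u)+\ip ge+\Big(\ip\Delta a-\tfrac12\Delta^\top G\Delta\Big)+\Big(\ip\Delta b-\tfrac{|\Delta|_{\diamond*}^2}{2\Lambda p}\Big).
\]
The two brackets are at most $\frac12Q(a)$ and $\frac12\Lambda p\dn b^2$.

(c) For $g\ge0$ and $j\in I$, we have $\partial_j\psi(g)=(Gg)_j+\Lambda^{-1}\|g_I\|_q^{2-q}g_j^{q-1}$. The second term vanishes if $g_j=0$, and is always at most $\|g_I\|_1/\Lambda\le8(Gg)_j/\Lambda$. Moreover,
\[
1+\frac8\Lambda=1+\frac{2\delta}m\le1+\frac{2\delta m}{(m+1)(m'-1)}=\frac\theta{\theta'} .
\]
Let $g$ be the maximizer among nonnegative vectors supported on $\{1,\dots,s\}$. Then $\partial_s\psi(g)\ge u_s$, and so $(Gg)_s\ge(\theta'/\theta)u_s$. For $j>s$, it follows that
\[
\partial_j\psi(g)=(Gg)_j=\theta^{j-s}(Gg)_s\ge\theta'^{\,j-s}u_s=u_j .
\]
Thus $g$ also satisfies the optimality conditions without the restriction on its support, and $g=\nabla F_0(u)$.
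\end{proof}

The function along the chain is
\[
F(u):=F_0(u)+\tfrac\beta2Q'(u)+\tfrac K2\dn{u_-}^2 .
\]
Let $u^*$ be the positive multiple of $(1,\theta',\dots,\theta'^{\,N-1})$ with $2F(u^*)=\delta^2$.

\begin{lemma}\label{lem:chain}
Let $0\le k<N$, and suppose that $u_j=u_j^*$ for all $j>k$. Then $\partial_jF(u)=0$ for all $j>k+1$, and $F(u)\ge\theta'^{\,2k}F(u^*)$.
\end{lemma}
\begin{proof}
Let $j>k+1$. The derivative $\partial_jF_0(u)$ vanishes by Lemma~\ref{lem:F0}(c). The squares in $Q'$ that contain $u_j$ vanish, and $u_j>0$. This proves the first claim.

By Lemma~\ref{lem:F0}(a) and \eqref{eq:Q}, we have $2F(u)\ge\big((1+1/\Lambda)^{-1}+\beta\big)(u_{k+1}^*)^2$. For $u=u^*$ and $k=0$ this is an equality, because $Q'(u^*)=(u_1^*)^2$ and the maximizer defining $F_0(u^*)$ is supported on $\{1\}$. The second claim follows.
\end{proof}

\subsection{The Domain, and the Affine Invariant Constants}

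Let $\W$ be given by Lemma~\ref{lem:threads} with $\eta:=1/m$. For a thread $W$, decompose each block of $z\in\R^n$ as $z_j=u_jw_j+z_j^\perp$, where $u_j=\ip{w_j}{z_j}$. Define
\[
\varphi_W(z):=F(u)+\Phi(z^\perp),\qquad \Phi(z):=\tfrac K2\dn z^2+\tfrac1{2m}|z|^2 .
\]
The function $\varphi_W$ is differentiable, strongly convex, and positively homogeneous of degree two. With the same decomposition, define two norms on $\R^n$ by
\[
\sigma_W(z)^2:=\beta Q'(u)+2Kp\dn z^2,\qquad \omega_W(z)^2:=\pi(u)^2+\sigma_W(z)^2 .
\]
Both $\dn u$ and $\dn{z^\perp}$ are at most $\dn z$. Hence Lemma~\ref{lem:F0}(a,b), \eqref{eq:Q} and \eqref{eq:psmooth} give
\begin{equation}\label{eq:phi}
2B_{\varphi_W}(z+e,z)\le\omega_W(e)^2,\qquad 2\varphi_W(z)\le\sigma_W(z)^2\le\omega_W(z)^2\le4m|z|^2 .
\end{equation}

The next lemma is the key step. It bounds the curvature for one thread on the sublevel set for any other.

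\begin{lemma}\label{lem:cross}
Let $W,W'\in\W$ and $2\varphi_W(z)\le1$. Then $|z|=O(\sqrt m)$, and
\[
\omega_{W'}(z)^2\le\tfrac m4+O(\delta m),\qquad \sigma_{W'}(z)^2=O(\delta m).
\]
\end{lemma}
\begin{proof}
Decompose $z$ along $W$. All terms of $\varphi_W$ are nonnegative, so
\[
Q'(u)\le1/\beta,\qquad \dn{u_-}^2\le1/K,\qquad \dn{z^\perp}^2\le1/K,\qquad [u_+]^2\le5,\qquad \max_ju_j^2\le1+1/\Lambda .
\]
In particular, $\dn z\le\dn{u_+}+\dn{u_-}+\dn{z^\perp}=O(1)$, and $|z|=O(\sqrt m)$.

\emph{Exactly separating threads.} Take $s$ and $W''$ from Lemma~\ref{lem:threads}(i). The coordinates of $z$ along $W''$ are $u''=u_{\le s}+b$, with $|b_j|\le|z_j^\perp|$ for all $j$. Thus $\dn b^2\le1/K$ and $|b|^2\le m/K$. By \eqref{eq:Q},
\begin{align*}
\pi(u'')^2&\le Q(u_{\le s})+\Lambda p\dn b^2\le2/\beta+L(1+1/\Lambda)+\Lambda p/K,\\
\beta Q'(u'')&\le2\beta Q'(u_{\le s})+2\beta Q'(b)\le2+4\beta L+2\beta m^2/K .
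\end{align*}
Together with $\dn z=O(1)$ and \eqref{eq:small}, this proves both bounds for $W''$.

\emph{Passing to $W'$.} Let $R$ act on block $j$ by the plane rotation that takes $w_j'$ to $w_j''$. Then $|Rz-z|\le|z|/m$. Since $R$ preserves the length of every block, \eqref{eq:phi} gives
\[
\omega_{W'}(z)=\omega_{W''}(Rz)\le\omega_{W''}(z)+2\sqrt m\,|z|/m=\omega_{W''}(z)+O(1).
\]
The same holds for $\sigma$. After squaring, the additional error is $O(\sqrt m)=O(\delta m)$.
\end{proof}

Let $\D_0$ be the closed convex hull of all points $\pm z$ with $2\varphi_W(z)\le1$ for some $W\in\W$. It is a symmetric convex body. Since $\omega_{W'}$ and $\sigma_{W'}$ are norms, the bounds of Lemma~\ref{lem:cross} hold on all of $\D_0$. Choose a symmetric polytope $\D$ with $\D_0\subseteq\D\subseteq(1+\delta)\D_0$, and let $\|\cdot\|$ be the norm with unit ball $\D$. By homogeneity,
\begin{equation}\label{eq:growth}
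2\varphi_W(z)\ge\|z\|^2\qquad\text{for all }z\in\R^n\text{ and }W\in\W.
\end{equation}
The hard objectives are
\[
f_W(x):=\varphi_W(x_W^*-x),\qquad x_W^*:=(u_1^*w_1,\dots,u_N^*w_N).
\]
Each has minimum value $0$, and $f_W(0)=F(u^*)=\delta^2/2$. In particular $x_W^*\in\delta\D_0$, so the optimum is interior.

\begin{lemma}\label{lem:constants}
For $W\in\W$ and $f=f_W$, we have $C_f^\A\le\frac m4(1+O(\delta))$ and $\min\{\mu_f^\FW,\mu_f^\A\}\ge(1-\delta)^2$.
\end{lemma}
\begin{proof}
We drop the index $W$.

\emph{Upper bounding $C_f^\A$.} Let $x,s\in\D$ and $0<|\gamma|\le1$. Both $z:=x^*-x$ and $\zeta:=x^*-s$ lie in $(1+2\delta)\D_0$. We apply \eqref{eq:phi} at the point $(1-\gamma)z$ and use homogeneity:
\[
f(x+\gamma(s-x))=\varphi((1-\gamma)z+\gamma\zeta)\le(1-\gamma)^2\varphi(z)+\gamma(1-\gamma)\ip{\nabla\varphi(z)}\zeta+\tfrac{\gamma^2}2\omega(\zeta)^2 .
\]
By Euler's identity $\ip{\nabla\varphi(z)}z=2\varphi(z)$, the linearization of $f$ at $x$ takes the value $(1-2\gamma)\varphi(z)+\gamma\ip{\nabla\varphi(z)}\zeta$ at this point. The same identity and convexity give $-\ip{\nabla\varphi(z)}\zeta\le\varphi(z)+\varphi(-\zeta)$. Therefore
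\begin{align*}
\tfrac2{\gamma^2}B_f(x+\gamma(s-x),x)&\le\omega(\zeta)^2+2\varphi(z)-2\ip{\nabla\varphi(z)}\zeta\\
&\le\omega(\zeta)^2+2\sigma(z)^2+\sigma(\zeta)^2\ \le\ \tfrac m4+O(\delta m).
\end{align*}

\emph{Lower bounding $\mu_f^\FW$.} For $\|e\|=1$, the function $t\mapsto f(x^*+te)$ equals $c_\pm t^2/2$ for $\pm t\ge0$, where $c_\pm\ge1$ by \eqref{eq:growth}. So $f$ is $1$-strongly convex along every line through $x^*$. For $y=x+\gamma(\bar s(x)-x)$, this gives
\[
\tfrac2{\gamma^2}B_f(y,x)\ge\|\bar s(x)-x\|^2\ge\|\bar s(x)-x^*\|^2\ge(1-\delta)^2 .
\]

\emph{Lower bounding $\mu_f^\A$.} Let $x\ne x^*$. Every active set for $x$ contains a vertex $v$ with $\ip{\nabla f(x)}v\ge\ip{\nabla f(x)}x\ge\ip{\nabla f(x)}{x^*}$. Hence $g^\A(x)\ge(1-\delta)\|\nabla f(x)\|_*$, and it suffices to show
\begin{equation}\label{eq:rankone}
2B_f(y,x)\ge\ip{\nabla f(x)}{y-x}^2/\|\nabla f(x)\|_*^2 .
\end{equation}
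The function $\Gamma:=\sqrt{2\varphi}$ is the gauge of a convex set, and $\Gamma\ge\|\cdot\|$. Put $z:=x^*-x$, $z':=x^*-y$ and $\nu:=\nabla\Gamma(z)$. Let $a:=\Gamma(z)=\ip\nu z$ and $b:=\ip\nu{z'}$. Then $\|\nu\|_*\ge1$ and $\nabla f(x)=-a\nu$, so \eqref{eq:rankone} reads
\[
\Gamma(z')^2+a^2-2ab\ge(a-b)^2/\|\nu\|_*^2 .
\]
If $b\ge0$, this follows from $\Gamma(z')\ge b$. If $b<0$, it follows from $\Gamma(z')\ge\|z'\|\ge|b|/\|\nu\|_*$.
\end{proof}

\subsection{Lower Bound Proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a deterministic method. We choose $W\in\W$ while it runs. For $k=0,\dots,T$, once $x^{(k)}$ is known, use Lemma~\ref{lem:threads}(ii) to pick $w_{k+1}$ orthogonal to block $k+1$ of each of $x^{(0)},\dots,x^{(k)}$. The final thread will then satisfy $w_j\perp x^{(k)}_j$ for all $j>k$.

Consequently, for $x=x^{(k)}$, the decomposition of $z=x_W^*-x$ along the final thread will be
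\[
(u_j,\ z_j^\perp)=
\begin{cases}
\big(u_j^*-\ip{w_j}{x_j},\ \ \ip{w_j}{x_j}w_j-x_j\big)&\text{for }j\le k,\\
(u_j^*,\ -x_j)&\text{for }j>k.
\end{cases}
\]
These quantities are already determined at step $k$, and so is $f_W(x)=F(u)+\Phi(z^\perp)$. Block $j$ of $\nabla\Phi(z^\perp)$ is a multiple of $z_j^\perp$, and thus orthogonal to $w_j$. Therefore
\[
\nabla f_W(x)=-\big(\partial_jF(u)\,w_j\big)_{j\le N}-\nabla\Phi(z^\perp).
\]
By Lemma~\ref{lem:chain}, this involves only $w_1,\dots,w_{k+1}$. So we can answer query $k$ consistently with the final function $f_W$, and continue. The same lemma gives
\[
h_k\ge F(u)\ge\theta'^{\,2k}h_0\ge(1-4/m')^k\,h_0\qquad\text{for }k\le T.
\]

Finally, multiply all objectives by $(1-\delta)^{-2}$, which does not affect the argument above. By Lemma~\ref{lem:constants}, we then have $\mu_f^\FW,\mu_f^\A\ge1$ and $C_f^\A\le\frac m4(1+c_1\delta)$ for an absolute constant $c_1$. Given $\kappa\ge\kappa_0$, take the largest $m$ for which this bound is at most $\kappa$. Then $4/m'\le(1+O(\delta))/\kappa$ and $\delta=O((\ln^2\kappa/\kappa)^{1/3})$, which proves \eqref{eq:lower}. The dimension is $Nd=O(N^2m^2\ln(Nm))$.
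\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:vertex}]
Take the pyramid $\conv\big((\D\times\{0\})\cup\{(0,1)\}\big)\subseteq\R^{n+1}$, start at its apex $(0,1)$, and let the objectives ignore the last coordinate. The pyramid projects onto $\D$, so $C_f^\A$ is unchanged. The bound $g^\A(x)\ge(1-\delta)\|\nabla f(x)\|_*$ and inequality \eqref{eq:rankone} hold as before, so the lower bound on $\mu_f^\A$ also persists. A method on the pyramid is simulated by a method on $\D$ started at $0$.
\end{proof}

\section{Linear Convergence with Accelerated Away-Steps}

Throughout this appendix, $\mu\le\mu_f^\A$ and $C\ge C_f^\A$, and $\delta\in(0,1)$ is as in Algorithm~1.

\subsection{Interpretation of the Constants in Terms of Moving Mass}

We first recall an inequality from the proof of \cite[Theorem 7]{LJ13}. Let $x\in\D$ be non-optimal, and put $t:=\ip{\nabla f(x)}{x-x^*}/g^\A(x)$. Taking $y=x^*$ in the definition of $\mu_f^\A$ gives $h(x)\le t\,g^\A(x)-\mu t^2/2$. Hence
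\begin{equation}\label{eq:PL}
g^\A(x)\ge\sqrt{2\mu\,h(x)} .
\end{equation}
Integrating this inequality gives a statement in which small weights, and thus drop steps, play no role.

\begin{lemma}\label{lem:mass}
Let $\bar x=V\alpha$ for a probability vector $\alpha$. Suppose that $h(\bar x)\le H$ and $0<\ell:=\delta\sqrt{2H/\mu}\le1$. Then there are probability vectors $a,b$ on $\V$ such that $\ell a\le\alpha$ and
\[
h\big(\bar x+\ell(Vb-Va)\big)\le(1-\delta)^2H .
\]
\end{lemma}
\begin{proof}
For $\lambda\ge0$, let $E(\lambda)$ be the minimum of $h(V\alpha')$ over probability vectors $\alpha'$ with $\frac12\|\alpha'-\alpha\|_1\le\lambda$. The function $E$ is convex, continuous and nonincreasing.

Suppose that $E(\lambda)>0$, and let $\alpha'$ attain it. We can move a small amount of mass from the worst vertex in the support of $\alpha'$ to the FW vertex at $V\alpha'$. By \eqref{eq:PL}, this shows that the right derivative of $E$ at $\lambda$ is at most $-\sqrt{2\mu E(\lambda)}$. So $\sqrt E$ decreases at rate at least $\sqrt{\mu/2}$ until it vanishes, and $\sqrt{E(\ell)}\le(1-\delta)\sqrt H$.

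Now let $\alpha'$ attain $E(\ell)$. The vector $(\alpha-\alpha')_+$ has total mass at most $\ell\le1$. We can thus choose a probability vector $a$ with $(\alpha-\alpha')_+\le\ell a\le\alpha$. Then $b:=a+(\alpha'-\alpha)/\ell$ is a probability vector, and $\bar x+\ell(Vb-Va)=V\alpha'$.
\end{proof}

\begin{lemma}\label{lem:curv}
Let $x,s\in\D$, $0\le\gamma\le1-\delta$, and $e\in\lambda(\D-\D)$ with $0\le2\lambda\le\delta$. Then
\[
B_f\big(x+\gamma(s-x)+e,\ x\big)\le\frac C2\Big(\frac{\gamma^2}{1-\delta}+\frac{4\lambda^2}\delta\Big).
\]
\end{lemma}
\begin{proof}
Write $e=\lambda(v-v')$ with $v,v'\in\D$. The point $x+\gamma(s-x)+e$ is the convex combination, with weights $1-\delta$, $\delta/2$ and $\delta/2$, of
\[
x+\tfrac\gamma{1-\delta}(s-x),\qquad x+\tfrac{2\lambda}\delta(v-x),\qquad x-\tfrac{2\lambda}\delta(v'-x).
\]
Apply the definition of $C_f^\A$ to each of these, and use the convexity of $B_f(\cdot,x)$.
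\end{proof}

\subsection{Linear Convergence Proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We show that the algorithm maintains $h(\bar x)\le H$. Note that $\kappa\ge\delta^{-4}$ because $T\ge2$. Also $|\Act|\le T+1$, because each iteration adds at most one vertex.

\emph{Plain steps.} The FW gap is at least the error. So if $H>2\mu$, the new error is at most
\[
(1-\tfrac2\kappa)H+\tfrac C2(\tfrac2\kappa)^2=(1-\tfrac2\kappa)H+\tfrac{2\mu}\kappa\le(1-\tfrac1\kappa)H .
\]

\emph{One iteration of an epoch.} Now let $H\le2\mu$, and put $\gamma:=\tau\ell$. Then
\[
\ell\le2\delta,\qquad \gamma\le\frac2\kappa,\qquad \frac{C\gamma^2}2=\frac H\kappa,\qquad \gamma M=\frac{4H}{\kappa\delta}.
\]
The constraint $\ell a_i\le\alpha$ shows inductively that all $x_i$ and $y_i$ have nonnegative weights, and so lie in $\D$. They also lie in $\bar x+\ell(\D-\D)$. Let $\Delta_i:=\frac12\|a_i-a_{i-1}\|_1\le1$. We have
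\[
y_i-x_i=\gamma(s_i-x_i)+e_i,\qquad e_i:=\gamma(x_i-\bar x)+\gamma V(a_{i-1}-a_i)\in\gamma(\ell+\Delta_i)(\D-\D).
\]
Since $2\gamma(\ell+\Delta_i)\le8/\kappa\le\delta$, Lemma~\ref{lem:curv} applies and gives
\begin{equation}\label{eq:stepcurv}
B_f(y_i,x_i)\le\frac H\kappa\Big(\frac1{1-\delta}+\frac{8\ell^2+8\Delta_i^2}\delta\Big)\le\frac H\kappa\Big(1+34\delta+\frac{8\Delta_i^2}\delta\Big).
\end{equation}

Take $a\in\mathcal A$ and $b$ from Lemma~\ref{lem:mass}, and let $y^\circ:=\bar x+\ell(Vb-Va)$. Then
\[
y_i=(1-\tau)y_{i-1}+\tau y^\circ+\gamma(s_i-Vb)+\gamma V(a-a_i).
\]
The linearization of $f$ at $x_i$ lies below $f$, and $\ip{g_i}{s_i-Vb}\le0$ by the choice of $s_i$. Hence
\[
h(y_i)\le(1-\tau)h(y_{i-1})+\tau(1-\delta)^2H+\gamma\ip{g_i}{V(a-a_i)}+B_f(y_i,x_i).
\]
Using \eqref{eq:stepcurv} and $\tau(2\delta-\delta^2)=(2-\delta)/\kappa$, we obtain
\begin{equation}\label{eq:rec}
h(y_i)-H\le(1-\tau)\big(h(y_{i-1})-H\big)-(1-35\delta)\frac H\kappa+\gamma\ip{g_i}{V(a-a_i)}+2\gamma M\Delta_i^2 .
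\end{equation}

\emph{The cost of choosing the away mass.} Let $\lambda_i:=(1-\tau)^{r-i}$, which lies in $[1-\delta,1]$ because $\tau r\le\delta$. Let
\[
\Psi_i(a'):=\sum_{j\le i}\lambda_j\ip{g_j}{Va'}+M\Ent(a').
\]
The entropy is $1$-strongly concave on the simplex with respect to $\|\cdot\|_1$ (Pinsker's inequality), and $a_{i-1}$ maximizes $\Psi_{i-1}$ over $\mathcal A$. Therefore
\[
\Psi_i(a_i)=\Psi_{i-1}(a_i)+\lambda_i\ip{g_i}{Va_i}\le\Psi_{i-1}(a_{i-1})-2M\Delta_i^2+\lambda_i\ip{g_i}{Va_i}.
\]
We sum over $i$, and use $\Psi_r(a)\le\Psi_r(a_r)$ and $0\le\Ent\le\ln(T+1)$ on $\mathcal A$. This gives
\begin{equation}\label{eq:regret}
\sum_{i=1}^r\lambda_i\ip{g_i}{V(a-a_i)}+2M\sum_{i=1}^r\Delta_i^2\le M\ln(T+1).
\end{equation}

\emph{Progress over an epoch.} Multiply \eqref{eq:rec} by $\lambda_i$ and sum over $i$. With $h(y_0)\le H$ and \eqref{eq:regret}, we get
\[
h(y_r)-H\le-\frac H\kappa\Big((1-35\delta)(1-\delta)\,r-\frac{4\ln(T+1)}\delta\Big).
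\]
Since $r\ge\delta^2\kappa/2$, we have $4\ln(T+1)/\delta=4\delta^3\kappa\le8\delta r$. Thus $h(y_r)\le\big(1-(1-44\delta)r/\kappa\big)H$, which is the updated value of $H$.

\emph{Conclusion.} In both cases, $H$ is multiplied by at most $\exp(-(1-44\delta)/\kappa)$ per gradient used. When the algorithm stops, fewer than $r\le\delta^2\kappa$ gradients of the budget remain unused. This yields the claimed bound.
\end{proof}

\end{document}
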